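# Diminishing Batch Normalization with Correct Statistics Is PPAD-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove a limit on how far the convergence theorem for diminishing batch normalization (DBN) can be strengthened. That theorem makes the gradient vanish, but it does not make the stored means and deviations agree with those of the trained network. We show that under $\ell_2$ regularization it is PPAD-hard to obtain both properties while fitting the data. This holds for two-layer ReLU networks with one output and squared loss, even when a solution is guaranteed to exist and an exact fit is supplied. The bound is tight: leaving the whole weight-decay term of the gradient uncancelled is trivial, whereas cancelling any fixed positive fraction of it is hard. On the same instances, DBN reaches approximate stationarity in polynomially many iterations if the statistics need not be correct. Finally, it is NP-hard to decide whether a fitting local minimizer with correct statistics exists, and we give a width-seven example that has none.

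## 1 Introduction

Batch normalization (BN) standardizes each hidden unit by the mean and deviation of its activations (Ioffe and Szegedy, 2015). Ma and Klabjan (2017) proposed DBN, which stores these statistics in a vector $\lambda$ and refreshes it by a moving average. The remaining parameters $\theta$ take gradient steps with $\lambda$ held fixed. Their main theorem says that, when the averaging weights decay fast enough, $\lambda$ converges and the gradient in $\theta$ tends to zero.

The weights allowed by that theorem are summable, so the moving average never forgets its early terms. Its limit can therefore differ from the true statistics of the trained network, in which case the network is not normalized. It is natural to look for a better schedule, or a better algorithm, that also gets the statistics right.

Without regularization, one reparametrization at the end of training suffices. The experiments of Ma and Klabjan, however, all use $\ell_2$ regularization. We show that in its presence no polynomial-time method achieves this improvement unless every problem in PPAD, such as computing a Nash equilibrium, is solvable in polynomial time. The reason is that weight decay charges each unit a price that depends on its stored deviation, while the gradient ignores how the deviation depends on the weights. Suitable data turn the units into players of a game.

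**Contributions.**

- We prove that finding an approximately stationary, data-fitting network with correct statistics is PPAD-hard, and we determine the exact approximation threshold (Theorem 10). On our instances, any two of these three requirements are easy to meet.
- We prove that a fitting local minimizer with correct statistics need not exist, and that its existence is NP-hard to decide (Theorem 11). On a width-seven example, DBN can converge to a fitting local minimizer only if its averaging weights are summable (Corollary 12).

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 gives the construction and the main result. Section 5 treats local minimizers. The longer proofs are in the appendix.

## 2 Literature Review

Ioffe and Szegedy (2015) and Ioffe (2017) observed that parameters can blow up when the gradient ignores the statistics. Ma and Klabjan (2017) proved convergence for bounded iterates and rapidly decaying averaging weights. Analyses such as those of Arora et al. (2019) and Lian and Liu (2019) concern methods that differentiate through the statistics and thus minimize a single function. Li and Arora (2020) show that stochastic gradient descent can fail to converge when standard BN is combined with weight decay. Their example concerns one algorithm, whereas our lower bound concerns all algorithms for reaching a fixed point of DBN.

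A fixed point of DBN is an analogue of a performatively stable point (Perdomo et al., 2020). The closest lower bound is that of Anagnostides et al. (2026), who prove that such points are PPAD-hard to find. Their reduction writes a hard map directly into the feedback. That freedom is absent here, since the feedback is the mean and deviation of each separate unit and only the data can be chosen. Tian and So (2023) prove that testing stationarity of ReLU networks is hard at nonsmooth points. Our objective is continuously differentiable near every solution. We know of no earlier complexity lower bound for DBN.

We reduce from the threshold games of Papadimitriou and Peng (2021), using the hardness theorem of Deligkas et al. (2022). We also adapt two familiar ideas: identifying ReLU units from their kinks (see Rolnick and Kording, 2020), and the balance between layers that follows from homogeneity (see Du et al., 2018).

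## 3 Model and Algorithm

We use the two-layer architecture of Ma and Klabjan, with $D$ hidden units, one output and activation $a(t)=\max(t,0)$. Unit $k$ has four trainable *blocks*: the input weights $w_k$, the scale $\gamma_k$, the shift $\beta_k$ and the output weight $v_k$. The vector $\theta$ collects all blocks. The vector $\lambda$ collects the stored means $\mu_k$ and deviations $\sigma_k\ge0$. With $\hat\sigma_k=\sigma_k+\epsilon_B$, the network outputs $a(F(X))$, where

$$F(X)=\sum_{k=1}^D v_k\Big(\gamma_k\frac{a(w_k\cdot X)-\mu_k}{\hat\sigma_k}+\beta_k\Big).$$

For records $(X_i,Y_i)_{i=1}^N$, the loss and the regularized objective are

$$L(\theta,\lambda)=\frac12\sum_{i=1}^N\big(a(F(X_i))-Y_i\big)^2,\qquad f(\theta,\lambda)=L(\theta,\lambda)+\frac\tau2\|\theta\|^2 .$$

The true statistics $S(\theta)$ consist of the mean and standard deviation of $(a(w_k\cdot X_i))_{i\le N}$ for each $k$.

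Gradients of $f$ are taken in $\theta$ only. Wherever the chain rule calls for $a'(0)$, any value in $[0,1]$ is allowed. Norms are Euclidean unless marked otherwise.

### 3.1 Algorithm

Given stepsizes $\eta^{(m)}>0$ and weights $\alpha^{(m)}\in[0,1]$, DBN iterates

$$\theta^{(m+1)}=\theta^{(m)}-\eta^{(m)}\nabla f(\theta^{(m)},\lambda^{(m)}),\qquad 
\lambda^{(m+1)}=(1-\alpha^{(m+1)})\lambda^{(m)}+\alpha^{(m+1)}S(\theta^{(m+1)}).$$

We call $(\theta,\lambda)$ a *fixed point* if $\nabla f(\theta,\lambda)=0$ and $\lambda=S(\theta)$. The zero network is always a fixed point, so a useful solution must also fit the data.

**Definition 1.** A pair $(\theta,\lambda)$ is a *$(\kappa,\varepsilon)$-solution* if it satisfies the following three conditions.

- **(F)** $L(\theta,\lambda)\le\varepsilon\cdot\frac12\sum_iY_i^2$.
- **(S)** $\|\lambda-S(\theta)\|_\infty\le\varepsilon$.
- **(G)** $\|\nabla_Bf(\theta,\lambda)\|\le\kappa\tau\|\theta_B\|+\varepsilon$ for every block $B$.

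Thus $\kappa$ is the fraction of the weight-decay term that may remain uncancelled. The usual condition $\|\nabla f\|\le\varepsilon$ implies (G) for every $\kappa\ge0$.

The next observation is the standard fact that normalization can be absorbed into an affine map (see Lian and Liu, 2019).

**Proposition 2.** *Given $(\theta,\lambda)$, put $\lambda'=S(\theta)$. Obtain $\theta'$ from $\theta$ by setting $\gamma_k'=\gamma_k\hat\sigma_k'/\hat\sigma_k$ and $\beta_k'=\beta_k+\gamma_k(\mu_k'-\mu_k)/\hat\sigma_k$.*

1. *If $\tau=0$ and $\nabla f(\theta,\lambda)=0$, then $(\theta',\lambda')$ is a fixed point with the same loss.*
2. *If $\tau>0$ and $L(\theta,\lambda)=0$, then $(\theta',\lambda')$ is a $(1,0)$-solution.*

*Proof.* For fixed $\lambda$ and $\lambda'$, the substitution is linear and invertible. It preserves $F$ and every $w_k$. This proves the first claim. In the second case all residuals vanish, so $\nabla f(\theta',\lambda')=\tau\theta'$. $\square$

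## 4 Regularized Case

We now show that $\kappa=1$ in Proposition 2 cannot be replaced by any smaller constant.

### 4.1 Assumptions

**Assumption 3 (fixed constants).** The numbers $\tau>0$, $\epsilon_B>0$ and $\kappa\in[0,1)$ are arbitrary fixed rationals. All polynomials may depend on them.

Let $\mathcal G$ be a loopless directed graph on $\{1,\dots,n\}$ with $n\ge3$, and let $I_j$ be the set of in-neighbors of $j$. We call $z\in[0,1]^n$ an *equilibrium* of $\mathcal G$ if, for all $j$,

$$\sum_{l\in I_j}z_l>0.6\ \Rightarrow\ z_j\le0.1,\qquad \sum_{l\in I_j}z_l<0.4\ \Rightarrow\ z_j\ge0.9 .$$

An equilibrium in $\{0,1\}^n$ is called *pure*.

**Theorem 4 (known).** *Finding an equilibrium is PPAD-hard. Deciding whether a pure equilibrium exists is NP-complete.*

The first statement is the threshold-game theorem of Deligkas et al. (2022), which holds for every accuracy below $1/6$, applied with accuracy $0.1$. The second is Theorem 3.1 of Papadimitriou and Peng (2021).

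### 4.2 Construction

**Effective parameters.** Put

$$r_k=|v_k\gamma_k|,\quad c_k=r_k/\hat\sigma_k,\quad u_k=c_kw_k,\quad m_k=c_k\mu_k,$$

and let $\varsigma_k\in\{\pm1\}$ be the sign of $v_k\gamma_k$. Then

$$F(X)=b+\sum_k\varsigma_k\,a(u_k\cdot X),\qquad b=\sum_k(v_k\beta_k-\varsigma_km_k).\tag{1}$$

We take $D=2n+1$. Node $j$ corresponds to the units $j^+=2j$ and $j^-=2j+1$. The input space has *selector* coordinates $e_1,\dots,e_D$, *load* coordinates $e_1',\dots,e_n'$ and *gate* coordinates $e_1'',\dots,e_n''$.

We describe unscaled records $(x,y)$. The actual records are

$$X=\Lambda\,(x_{\rm sel}/\delta,\ x_{\rm load},\ x_{\rm gate}/\omega),\qquad Y=\Lambda y,$$

where $\delta$ and $\omega$ are small and $\Lambda$ is large. Define $\tilde u_k=(u_{k,\rm sel}/\delta,\ u_{k,\rm load},\ u_{k,\rm gate}/\omega)$ and $\tilde b=b/\Lambda$. Then $u_k\cdot X=\Lambda\,\tilde u_k\cdot x$.

A *teacher* has $\varsigma_1=-1$, all other signs positive, $\tilde b=0$, and

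$$\tilde u_1=e_1,\qquad \tilde u_{j^+}=e_{j^+}+s_{j^+}e_j'+q_je_j'',\qquad \tilde u_{j^-}=e_{j^-}+s_{j^-}e_j'.$$

Here $s_{j^\pm}\in[0,1]$, $s_{j^+}+s_{j^-}=1$ and $q_j=-\sum_{l\in I_j}s_{l^+}$.

In an arbitrary network, we call the corresponding entries of $\tilde u$ the loads $s_k$ and the gates $q_j$. We say that $j^+$ *owns* $e_j'$ and $e_j''$, and that $j^-$ owns $e_j'$. All other entries, together with $\tilde b$, are called *pinned*. They have the same values in every teacher.

**Records.** Put

$$C_0=2+(1+\epsilon_B)^2,\qquad R=\lceil2(2C_0D)^{3/2}\rceil+4,\qquad Q=2nR.$$

Write $\langle k_1{:}\,\xi_1,\ k_2{:}\,\xi_2,\dots\rangle$ for the selector vector with the listed entries and with $-2Q$ in every other selector coordinate. The labels below use the teacher's signs.

1. *Rulers.* Let $d_2=-2$, and $d_k=k$ for $k\ne2$. Let $T_k^l=4k+\mathbf 1[k=l]$. For $0\le l\le D$ and each integer $1\le t\le4D+3$, include
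$$x=\sum_kd_k(2T_k^l+1-2t)\,e_k,\qquad y=\sum_k\varsigma_ka(x_k).$$
2. *Pins.* For each load or gate coordinate $e$ and each unit $k$ that does not own it, choose a non-owner $k'\notin\{1,k\}$. Include the two records
$$x=\langle k{:}\,\pm1,\ k'{:}\,3\rangle+e,\qquad y=3+\varsigma_ka(\pm1).$$
3. *Load records.* For each $j$, include
$$x=\langle j^+{:}\,R,\ j^-{:}\,R\rangle+e_j',\qquad y=2R+1.$$
4. *Copy records.* For each $j$, include
$$x=\langle j^+{:}\,Q,\ \ l^+{:}\,R\text{ for }l\in I_j\rangle+e_j''+\sum_{l\in I_j}e_l',\qquad y=Q+|I_j|R.$$
5. *The probe.* For a large number $\chi$, include
$$x=2nQ\chi^2e_1+\sum_j\Big(\chi e_{j^-}-\frac{\chi^2}2e_{j^+}-\chi^2e_j''\Big),\qquad y=0.$$
6. *Padding.* To the $N_0$ records above, add $N-N_0$ copies of $(0,0)$.

All labels of types 1–4 are at least $2$. For rulers, this follows from $a(x_2)+a(x_3)-a(x_1)\ge4(T_3^l-T_2^l)\ge12$. Every teacher fits all records exactly.

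On the probe, unit $1$ switches off the output ReLU. The probe therefore contributes no gradient, but it does enter the statistics. It makes $j^+$ expensive when the incoming loads of node $j$ sum to noticeably more than $1/2$. Weight decay then shifts the load of node $j$ onto $j^-$.

**Parameters.** Lemma 6 supplies an integer $K\ge1$ depending only on $\kappa$. Let $\zeta\le1/4$ be a sufficiently small positive rational, also depending only on $\kappa$. Put

$$\delta=\frac1{240K^2n},\quad N=\Big\lceil\frac{4N_0}{\zeta^2}\Big\rceil,\quad H=N_0(10D^2+2Q),\quad \chi=\frac{10^4K^2H}\delta,$$

$$\rho_1=\min\Big\{\frac{\delta}{2(D+1)\max_i\|x_i\|_1},\ \frac\zeta{4\sqrt N}\Big\}.$$

Finally, choose $1/\omega$, then $1/\varepsilon$, then $\Lambda$ as sufficiently large integer polynomials in $n$. Each requirement on one of these three involves only parameters chosen before it. In particular, we take $\omega Q\le\delta/8$ and $\varepsilon\le\min\{\tau(1-\kappa),\zeta\epsilon_B\}$.

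### 4.3 Hardness Analysis

Call the effective parameters *regular* if:

- the signs are the teacher's;
- the pinned entries are within $\rho_1$ of the teacher's;
- all loads are at most $R+2$;
- $|q_j|\le Q-1$ for all $j$.

The first lemma describes every network that fits the data.

**Lemma 5.** *If (F) holds, then after a permutation of the units the effective parameters are regular, with pinned entries within $\rho_1/2$ of the teacher's. Moreover, for every $j$,*

$$\big|a(R+s_{j^+})+a(R+s_{j^-})-2R-1\big|\le\delta,\qquad \Big|q_j+\sum_{l\in I_j}\big(a(R+s_{l^+})-R\big)\Big|\le\delta.\tag2$$

We use this numbering of the units from now on. Define

$$p_i=-\tau^{-1}\big(a(F(X_i))-Y_i\big)\,a'(F(X_i)),\qquad p_0=\sum_ip_i,\qquad g_k=\varsigma_k\sum_ip_i\,a'(u_k\cdot X_i)X_i .$$

Thus $-\tau g_k$ and $-\tau p_0$ are the derivatives of $L$ in $u_k$ and $b$. Even for $\kappa$ close to $1$, condition (G) determines the size of $g_k$ up to constants.

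**Lemma 6.** *There is an integer $K=K(\kappa)$ such that, at every $(\kappa,\varepsilon)$-solution and for all $k$,*

$$u_k\cdot g_k\ge r_k/K,\qquad \|u_k\|\|g_k\|\le Kr_k,\qquad 1\le\|w_k\|^2\le Kr_k,$$

$$|\beta_k|+|\gamma_k\mu_k/\hat\sigma_k|\le K\zeta\sqrt{r_k}.$$

These estimates suffice to decide the competition between $j^+$ and $j^-$.

**Lemma 7.** *At every $(\kappa,\varepsilon)$-solution, all loads exceed $-1/(60n)$. The vector $z$ obtained by clipping each $s_{j^+}$ to $[0,1]$ is an equilibrium of $\mathcal G$.*

The next two lemmas show that solutions exist and that ordinary training is easy.

**Lemma 8.** *There is an exact fixed point satisfying (F).*

Let $\lambda^0$ have all $\mu_k=0$ and all $\sigma_k=1$. Let $\theta^0$ represent the teacher whose loads all equal $1/2$, with $w_k=u_k$, $\gamma_k=1+\epsilon_B$, $\beta_k=0$ and $v_k=\varsigma_k$.

**Lemma 9.** *Start DBN at $(\theta^0,\lambda^0)$ with $\eta^{(m)}=\eta_0m^{-2/3}$ and $\alpha^{(m)}=\alpha_0m^{-3}$, where $\eta_0$ and $\alpha_0$ are suitable inverse polynomials in $n$. Then all iterates are polynomially bounded and satisfy (F). One of the first $\mathrm{poly}(n)$ iterates has $\|\nabla f\|\le\varepsilon$.*

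This schedule meets the stepsize and summability conditions of Ma and Klabjan. We can now state the main result.

**Theorem 10.** *Under Assumption 3, finding a $(\kappa,\varepsilon)$-solution of a given width is PPAD-hard. This holds for instances with all of the following properties.*

1. *The data are integers of polynomial magnitude, and $1/\varepsilon$ is polynomial.*
2. *A network with zero loss is part of the input.*
3. *An exact fixed point satisfying (F) exists.*
4. *DBN, started from the given network, attains (F) and $\|\nabla f\|\le\varepsilon$ in polynomially many iterations.*

*For $\kappa=1$, a solution of these instances can be computed in polynomial time.*

*Proof.* The construction takes polynomial time and has properties 1 and 2. Lemmas 8 and 9 give properties 3 and 4.

Given a rational solution, compute the vectors $\tilde u_k$. Read the permutation of Lemma 5 from their selector entries, and clip the loads. By Lemma 7 the result is an equilibrium of $\mathcal G$, so Theorem 4 gives hardness.

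For the last statement, apply the substitution of Proposition 2 with $S(\theta)$ rounded to accuracy $\varepsilon$. $\square$

Each pair of conditions is therefore easy. DBN gives (F) and (G), Proposition 2 gives (F) and (S), and the zero network gives (S) and (G). The hardness of meeting all three applies to every polynomial-time method, including those with adaptive averaging weights, momentum or restarts.

## 5 Local Minimizers

One may also ask that $\theta$ be a local minimizer of $f(\cdot,\lambda)$. With $\lambda=\lambda^0$, a fitting local minimizer always exists. Indeed, $f(\cdot,\lambda^0)$ is coercive, and its minimum is at most $f(\theta^0,\lambda^0)\le\tau C_0D/2$, which implies (F). With correct statistics, the answer depends on the graph.

**Theorem 11.** *Consider the data constructed from $\mathcal G$.*

1. *If $\mathcal G$ has a pure equilibrium, then some exact fixed point $(\theta,\lambda)$ satisfies (F) and has $\theta$ a strict local minimizer of $f(\cdot,\lambda)$.*
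2. *Otherwise, there is no pair satisfying (F) and (S) in which $\theta$ is a local minimizer of $f(\cdot,\lambda)$.*

*Distinguishing the two cases is NP-hard.*

The directed triangle has no pure equilibrium. It gives an obstruction that needs no complexity assumption.

**Corollary 12.** *There is a data set in $\mathbb R^{13}$, fitted exactly by a network of width $7$, with the following property. Suppose a width-$7$ run of DBN, with any initialization and schedule, converges to a pair $(\theta,\lambda)$. If this pair satisfies (F) and $\theta$ is a local minimizer of $f(\cdot,\lambda)$, then $\|\lambda-S(\theta)\|_\infty>\varepsilon$ and $\sum_m\alpha^{(m)}<\infty$.*

*Proof.* The first conclusion is Theorem 11 for the triangle. If $\sum_m\alpha^{(m)}=\infty$, then the moving average of the convergent sequence $S(\theta^{(m)})$ tends to $S(\theta)$. This contradicts the first conclusion. $\square$

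**Future Directions.** Our instances have the smallest width that fits the data, and their input coordinates have very different scales. We do not know whether overparameterization or whitening makes the problem tractable. We have also applied weight decay to all four blocks, and other conventions need separate treatment. Standard BN differentiates through the statistics, so its stationary points are different and our bounds do not apply to it.

## Appendix A: Proofs

### Preliminary Results

Let $\bar m_k$ and $\bar\sigma_k$ be the mean and standard deviation of $(a(u_k\cdot X_i))_{i\le N}$. Put

$$A_k=\Big(\sum_ia(\tilde u_k\cdot x_i)^2\Big)^{1/2},\qquad \Gamma=\Lambda/\sqrt N.$$

By the choice of $\rho_1$, moving the pinned entries by at most $\rho_1$ changes each $\tilde u_k\cdot x_i$ and each $F(X_i)/\Lambda$ by at most $\delta/2$. We use this fact throughout.

**Proposition 13.** *Regular parameters have the following properties.*

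1. *The owners of a coordinate are inactive on its pin records. Unit $j^+$ is active on copy record $j$, and $j^-$ is inactive on all copy records. On the probe, $F\le-\Lambda$.*
2. *Suppose also that all loads are at least $1-R$. Then, on records of types 1–4, every $\tilde u_k\cdot x_i$ and every $F(X_i)/\Lambda$ has the teacher's sign and magnitude at least $1/2$.*
3. *After its own load is removed, $u_k$ has norm in $[\delta/2,2\delta]$.*
4. *We have $1/2\le A_k\le\mathrm{poly}(n)$, with a bound independent of $\omega,\varepsilon,\Lambda$. Moreover,*
$$\Gamma A_k/2\le\bar\sigma_k\le\Gamma A_k,\qquad \bar m_k\le\zeta\bar\sigma_k,\qquad |b|\le\zeta\bar\sigma_k .$$
5. *If $-q_j\ge0.55$, then $A_{j^+}>100K^2A_{j^-}/\delta$. If $-q_j\le0.45$, then $A_{j^-}>100K^2A_{j^+}/\delta$.*

*Proof.* Up to an error of $\delta/2$, an unscaled preactivation is the unit's selector entry plus the contribution of the coordinates it owns. Parts 1 and 2 then follow from the bounds $s_k\le R+2$ and $|q_j|\le Q-1$. On the probe, unit $1$ contributes about $-2nQ\chi^2$, while the other units contribute at most $nQ\chi^2$.

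The vector in part 3 is the sum of $\delta e_k$, pinned errors of norm at most $\delta/4$, and a gate entry of size at most $\omega Q\le\delta/8$.

Every unit has activation at least $1/2$ on some ruler, so $A_k\ge1/2$. Records other than the probe contribute at most $H^2$ to $A_k^2$, and the probe contributes a polynomial amount. Only $N_0$ activations can be nonzero, so Cauchy–Schwarz gives

$$\bar m_k\le\sqrt{N_0/N}\,\Gamma A_k\le\zeta\Gamma A_k/2.$$

Part 4 now follows from $\bar\sigma_k^2=\Gamma^2A_k^2-\bar m_k^2$ and $|b|\le\Lambda\rho_1\le\zeta\Gamma/4$.

On the probe, the preactivations of $j^+$ and $j^-$ are within $\delta$ of $\chi^2(-q_j-\frac12)$ and $\chi$, respectively. In the first case of part 5, this gives $A_{j^+}\ge\chi^2/25$ and $A_{j^-}\le3\chi$. In the second, it gives $A_{j^+}\le H$ and $A_{j^-}\ge\chi-1$. Both claims follow from the value of $\chi$. $\square$

The chain rule and the identity $a(t)=ta'(t)$ give the following formulas for each unit, whose index we omit:

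$$\begin{aligned}
\tau^{-1}\nabla_wf&=w-cg, &\qquad \tau^{-1}\gamma\,\partial_\gamma f&=\gamma^2-(u\cdot g-\varsigma mp_0),\\
\tau^{-1}\partial_\beta f&=\beta-vp_0, & \tau^{-1}v\,\partial_vf&=v^2-(u\cdot g-\varsigma mp_0)-v\beta p_0 .
\end{aligned}\tag3$$

### Proof of Lemma 5

We first prove a quantitative statement.

> $(\ast)$ Suppose every record of types 1–4 is fitted within $\Lambda\rho$, where $\rho$ is below a suitable inverse polynomial. Then, after a permutation, the signs are the teacher's and all pinned errors are at most $\mathrm{poly}(n)\rho$.

These records have labels at least $2$, so $|F(X_i)/\Lambda-y_i|\le\rho$ on them.

*Matching the units.* Fix a ruler $l$ and regard $F/\Lambda$ as a function of $t$. Each unit has an affine preactivation whose slope $\phi$ does not depend on $l$. If $\phi\ne0$, let $t^*$ be the zero of this preactivation. A unit of sign $\varsigma'$ then contributes

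$$\varsigma'|\phi|\max(0,1-|t-t^*|)$$

to the centered second difference at an integer $t$. A unit with $\phi=0$ contributes nothing.

The second differences of the labels equal $\varsigma_kk$ at $T_k^l$ and $T_k^l+1$, and they vanish elsewhere. Those of $F/\Lambda$ differ from them by at most $4\rho$. Hence each of the $D$ disjoint intervals $(T_k^l-1,T_k^l+1)$ contains the kink of some unit. There are only $D$ units, so each interval contains exactly one kink.

The centers $T_k^l$ are at least $3$ apart. Thus only the unit with its kink in the $k$th interval contributes at $T_k^l-1$, $T_k^l$ and $T_k^l+1$. Summing these three second differences, and separately subtracting the first from the last, gives

$$\big|\varsigma'|\phi|-2\varsigma_kk\big|\le12\rho,\qquad \big|\varsigma'|\phi|(t^*-T_k^l)-\varsigma_kk\big|\le8\rho .$$

The first inequality shows that $\varsigma'=\varsigma_k$ and that $|\phi|$ determines $k$. The matching is therefore the same on all rulers, and we number the units by it.

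*Selector entries.* The two inequalities give $\tilde u_k\cdot x=o_kx_k+O(D\rho)$ on every ruler record, where the sign $o_k\in\{\pm1\}$ does not depend on $l$. At equal $t$, rulers $l$ and $0$ differ by $2d_le_l$. Hence the selector part of $\tilde u_k$ is $o_ke_k$, up to $O(D\rho)$ in each entry.

Since $a(-t)=a(t)-t$, and since $\|x\|_1=O(D^3)$ on rulers, it follows that

$$\tilde b-\sum_{k:\,o_k=-1}\varsigma_kx_k=O(D^5\rho)$$

on every ruler record. Comparing rulers $l$ and $0$ excludes $o_l=-1$. Then $\tilde b=O(D^5\rho)$.

*Other pinned entries.* The two pin records for $(e,k)$ differ by $2e_k$. Because $a$ is $1$-Lipschitz, every other unit changes its output by $O(D\rho)$ between them, whatever its remaining weights are. Let $\xi$ be the $e$-entry of $\tilde u_k$. Subtracting the two fitting conditions gives

$$a(\xi+1)-a(\xi-1)=1+O(D^2Q\rho).$$

The left side is $1+\xi$ clipped to $[0,2]$, so $\xi=O(D^2Q\rho)$. This proves $(\ast)$.

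*Loads and gates.* Condition (F) allows $\rho=(\varepsilon\sum_iy_i^2)^{1/2}$. For small $\varepsilon$, we therefore have $\rho\le\delta/2$ and pinned errors at most $\rho_1/2$.

Load record $j$ gives the first inequality in (2), and hence $s_{j^\pm}\le R+2$. Copy record $j$ then gives

$$\Big|a(Q+q_j)-Q+\sum_{l\in I_j}\big(a(R+s_{l^+})-R\big)\Big|\le\delta .$$

The sum has magnitude at most $n(R+2)\le Q-2$, so $a(Q+q_j)>0$. The second inequality in (2) and the bound $|q_j|\le Q-1$ follow. $\square$

### Proof of Lemma 6

In this proof, $C$ and the constants in $\asymp$ depend only on $\kappa$. In particular, they do not depend on $\zeta$.

Condition (S), the bound $\varepsilon\le\zeta\epsilon_B$ and Proposition 13(4) give

$$\bar\sigma_k\le r_k\le\bar\sigma_k+2\epsilon_Bc_k,\qquad |\mu_k|\le2\zeta\hat\sigma_k,\qquad |m_k|\le2\zeta r_k,\qquad |b|\le\zeta r_k.\tag4$$

For large $\Lambda$, we also have $r_k\ge\Gamma/4\ge\zeta^{-2}$.

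For a block $B$, put $J_B=-\tau^{-1}\theta_B\cdot\nabla_BL$. By (3), the four blocks of a unit satisfy

$$J_w=u\cdot g,\qquad J_\gamma=u\cdot g-\varsigma mp_0,\qquad J_\beta=v\beta p_0,\qquad J_v=J_\gamma+J_\beta .$$

Multiply (G) by $\|\theta_B\|/\tau$ and use $\varepsilon/\tau\le1-\kappa$. With $\vartheta=(1-\kappa)/2$, we obtain

$$\vartheta\|\theta_B\|^2-1\le J_B\le2\|\theta_B\|^2+1.\tag5$$

*Step 1: the output weights are large.* By (5), $2v^2+1\ge J_\gamma+J_\beta\ge\vartheta\gamma^2-2$. Since $|v\gamma|=r\ge\zeta^{-2}$, this implies $v^2\ge r/C$.

*Step 2: $p_0$ is small.* Condition (G) for $\beta$ gives $|vp_0|\le2|\beta|+1$. By (5),

$$v^2p_0^2\le8\beta^2+2\le(8/\vartheta)(v\beta p_0+2).$$

Sum this inequality over the units. Equations (1) and (4) give $|\sum_kv_k\beta_k|\le3\zeta\sum_kr_k$. We also have $D\le\zeta^2\sum_kr_k$. Step 1 therefore yields $p_0^2\le C(\zeta|p_0|+\zeta^2)$, and so $|p_0|\le C\zeta$.

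*Step 3: the blocks are balanced.* Condition (G) for $\beta$ also gives

$$|\beta|\le\frac{|vp_0|+1}{1-\kappa}\le C\zeta|v|.$$

Thus $|J_\beta|\le C\zeta^2v^2$. For small $\zeta$, inequality (5) for $v$ now shows that $J_\gamma\asymp v^2$. Inequality (5) for $\gamma$ then shows that $\gamma^2\asymp v^2\asymp r$.

Since $|mp_0|\le C\zeta^2r$, we get $u\cdot g\asymp r$. Inequality (5) for $w$ gives $\|w\|^2\asymp r$. Finally, (G) for $w$ gives

$$\|u\|\|g\|=\|w\|\,\|cg\|\le\|w\|(2\|w\|+1)\le Cr .$$

The last assertion of the lemma follows from the bound on $\beta$ and from (4). $\square$

### Proof of Lemma 7

Put $\delta'=4K^2\delta=1/(60n)$. For $k=j^\pm$, let $G_k$ be the $e_j'$-entry of $g_k$. Lemma 6 and Proposition 13(3) give

$$\|g_k\|\le2Kr_k/\delta.\tag6$$

They also give

$$|s_k|\ge\delta'\quad\Longrightarrow\quad s_kG_k\ \ge\ \frac{r_k}K-2\delta\,\frac{Kr_k}{|s_k|}\ \ge\ \frac{r_k}{2K}.\tag7$$

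*The loads are bounded.* If $s_k<-R-1$, then unit $k$ is inactive on every record with a nonzero $e_j'$-entry. This gives $G_k=0$, contradicting (7).

Hence $|s_k|\le R+2$, and $c_k=\|u_k\|/\|w_k\|\le R+3$ for all units. For large $\Lambda$, (4) then gives

$$\Gamma A_k/2\le r_k\le2\Gamma A_k.\tag8$$

In particular, the ratio $r_{\max}/r_{\min}$ is bounded by a polynomial independent of $\omega$.

*The copy records exert little force.* Let $P_j$ and $P_j'$ be the values of $\Lambda p_i$ on load record $j$ and copy record $j$. By Proposition 13(1), the $e_j''$-entry of $g_{j^+}$ is exactly $P_j'/\omega$. So (6) gives $|P_j'|\le2K\omega r_{\max}/\delta$.

Only load record $j$ and the copy records contribute to $G_k$. For small $\omega$, we conclude that

$$G_k=\iota_kP_j+E_k,\qquad |E_k|\le\sum_l|P_l'|\le\frac{r_{\min}}{8K(R+2)},\tag9$$

where $\iota_k\in[0,1]$ is the value of $a'$ for unit $k$ on load record $j$.

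*The loads are almost nonnegative.* By (2), one of $s_{j^+},s_{j^-}$ is at least $1/4$. Applying (7) and (9) to that unit gives $P_j>0$.

Suppose the other unit $k$ had $s_k\le-\delta'$. Then (7) would give $G_k\le-r_k/(2K(R+2))$, contradicting (9). So both loads exceed $-\delta'$, and $\iota_{j^\pm}=1$. Inequalities (2) become

$$|s_{j^+}+s_{j^-}-1|\le\delta,\qquad \Big|q_j+\sum_{l\in I_j}s_{l^+}\Big|\le\delta.\tag{10}$$

*The expensive unit loses its load.* Let $\{k,k'\}=\{j^+,j^-\}$ and suppose that $s_k\ge\delta'$. Since $s_k\le2$, inequalities (6), (7) and (9) give

$$\frac{r_k}{8K}\le P_j\le\frac{3Kr_{k'}}\delta .$$

By (8), $A_k\le96K^2A_{k'}/\delta$. Comparing this with Proposition 13(5), we obtain

$$-q_j\ge0.55\ \Rightarrow\ s_{j^+}<\delta',\qquad\quad -q_j\le0.45\ \Rightarrow\ s_{j^-}<\delta'.\tag{11}$$

Clipping changes each $s_{l^+}$ by at most $2\delta'$. By (10), $-q_j$ is therefore within $3n\delta'=0.05$ of $\sum_{l\in I_j}z_l$. Now (10) and (11) give both equilibrium conditions. $\square$

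### Proof of Lemma 8

Fix the teacher's signs. Let $\Omega$ be the box of pairs $(u,b)$ with pinned errors at most $\rho_1$, all $|s_k|\le2$, and all $|q_j|\le2n+1$. Every point of $\Omega$ is regular.

By Proposition 13(1) and (2), the loss on $\Omega$ is a convex quadratic plus $\frac12(N-N_0)a(b)^2$. It is therefore convex and continuously differentiable.

*Balanced parameters.* For $(u,b)\in\Omega$ and $\pi\in[-\frac12,\frac12]$, let $h_k>0$ solve

$$h_k-\varsigma_k\bar m_k\pi=\sqrt{1-\pi^2}\,\Big(\bar\sigma_k+\frac{\epsilon_B\|u_k\|}{\sqrt{h_k}}\Big).\tag{12}$$

As $h_k$ grows, the left side increases without bound and the right side decreases from $+\infty$. The root is therefore unique and continuous in $(u,\pi)$. For large $\Lambda$, it lies in $[\bar\sigma_k/2,2\bar\sigma_k]$. Define $\theta$ by

$$w_k=\sqrt{h_k}\frac{u_k}{\|u_k\|},\quad \gamma_k=\sqrt{h_k-\varsigma_k\bar m_k\pi},\quad v_k=\frac{\varsigma_k\gamma_k}{\sqrt{1-\pi^2}},\quad \beta_k=v_k\pi.\tag{13}$$

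Then $v_k^2\ge\bar\sigma_k$. Put $\nu_k=h_k/\|u_k\|^2$. Up to the common factor $\Gamma$, all $\nu_k$ and their reciprocals are bounded by a polynomial independent of $\omega$ and $\Lambda$.

*A Brouwer fixed point.* Let $\Phi=((\nu_ku_k)_k,\pi)$, and consider the continuous map

$$(u,b)\mapsto\mathrm{Proj}_\Omega\big((u,b)-\nabla_{(u,b)}L-\tau\Phi\big),\qquad \pi\mapsto\frac{b+\sum_k\varsigma_k\bar m_k}{\sum_kv_k^2}.$$

The second component has magnitude at most $2\zeta\le\frac12$. By Brouwer's theorem, the map has a fixed point in $\Omega\times[-\frac12,\frac12]$. At that point,

$$\big\langle\nabla_{(u,b)}L+\tau\Phi,\ (u',b')-(u,b)\big\rangle\ge0\qquad\text{for all }(u',b')\in\Omega.\tag{14}$$

Take $(u',b')$ to be a teacher. Convexity gives $L\le\tau\Lambda\,\mathrm{poly}(n)$. Since $\frac12\sum_iY_i^2\ge\Lambda^2$, condition (F) holds for large $\Lambda$.

*The point is interior.* By Lemma 5, the constraints on the pinned entries are slack and (10) holds. Hence the gate constraints and the lower bounds on the loads are slack as well.

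The gate coordinates of (14) give $P_j'=\omega^2\nu_{j^+}q_j$. For small $\omega$, it follows that

$$|G_{j^+}-G_{j^-}|\le\sum_l|P_l'|<\nu_{\min}.\tag{15}$$

Suppose that $s_k=2$. Its partner $k'$ then has a negative load in the interior of its range. So (14) gives $G_k\ge2\nu_k$ and $G_{k'}=\nu_{k'}s_{k'}<0$, contradicting (15).

All constraints are therefore slack, and

$$g_k=\nu_ku_k,\qquad p_0=\pi.\tag{16}$$

*Verification.* Put $\lambda=S(\theta)$. Then $\hat\sigma_k=\bar\sigma_k\sqrt{h_k}/\|u_k\|+\epsilon_B$. Equations (12) and (13) give $c_k=\|u_k\|/\sqrt{h_k}$.

Thus $(\theta,\lambda)$ has effective weights $u_k$, and $m_k=\bar m_k$. Its intercept is $\pi\sum_kv_k^2-\sum_k\varsigma_k\bar m_k=b$. Substituting (13) and (16) into (3) makes all four expressions vanish. $\square$

### Proof of Lemma 9

We have $f(\theta^0,\lambda^0)\le\tau C_0D/2$. Let

$$\mathcal U=\big\{(\theta,\lambda):\ f(\theta,\lambda)\le\tau C_0D,\ \ \|\lambda-\lambda^0\|_\infty\le\tfrac12\big\}.$$

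For large $\Lambda$, condition (F) holds throughout $\mathcal U$. On $\mathcal U$ we also have $\|\theta\|^2\le2C_0D$, and so $\|u_k\|\le2\|\theta\|^3\le R-1$.

By Lemma 5 and Proposition 13(1) and (2), there is a ball of inverse-polynomial radius around each point of $\mathcal U$ on which the activation patterns of types 1–4 are constant and the probe has zero loss. On this ball, $f$ is a fixed polynomial of bounded degree in $\theta$, $\mu_k$ and $1/\hat\sigma_k$, plus $\frac12(N-N_0)a(b)^2$. Hence $f$ and $\nabla f$ have polynomial Lipschitz constants there, and $S(\theta)$ is polynomially bounded.

Write $f_m=f(\theta^{(m)},\lambda^{(m)})$. For small $\eta_0$ and $\alpha_0$, a step from $\mathcal U$ stays in such a ball. The descent lemma then gives

$$f_{m+1}\le f_m-\tfrac12\eta^{(m)}\|\nabla f(\theta^{(m)},\lambda^{(m)})\|^2+\mathrm{poly}(n)\,\alpha^{(m+1)}.$$

The same step moves $\lambda$ by at most $\mathrm{poly}(n)\,\alpha^{(m+1)}$.

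Choose $\alpha_0$ so that the error terms sum to at most $\tau C_0D/2$ and the moves of $\lambda$ sum to at most $1/2$. By induction, all iterates lie in $\mathcal U$. Summing the displayed inequality gives

$$\min_{m\le M}\|\nabla f(\theta^{(m)},\lambda^{(m)})\|^2\le\frac{2\tau C_0D}{\eta_0M^{1/3}}.\qquad\square$$

### Proof of Theorem 11

We prove the two cases, after which NP-hardness follows from Theorem 4. For each unit, put $\psi=\gamma\mu/\hat\sigma$.

#### A local minimizer yields a pure equilibrium

Suppose that (F) and (S) hold and that $\theta$ is a local minimizer of $f(\cdot,\lambda)$. Near this point, $f$ is a continuously differentiable function of $\theta$ and the hidden activations. The nonsmooth chain rule (Clarke, 1983, Section 2.3) therefore gives $\nabla f=0$ for some admissible values of $a'(0)$. Thus Lemmas 6 and 7 apply.

We claim that each node has a load below $6\delta$. Suppose instead that both loads of node $j$ are at least $6\delta$. Add $t$ to $s_{j^+}$, subtract $t$ from $s_{j^-}$, and subtract $t$ from $q_l$ for each out-neighbor $l$ of $j$. For small $|t|$, this leaves $L$ unchanged.

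We realize this change by a curve in $\theta$. For each of the units $j^\pm$, put $\xi(t)=(\|u(t)\|/\|u\|)^{2/3}$ and

$$v(t)=\sqrt\xi\,v,\quad\gamma(t)=\sqrt\xi\,\gamma,\quad w(t)=\frac{u(t)}{c\,\xi},\quad\beta(t)=\frac{\beta-\psi}{\sqrt\xi}+\sqrt\xi\,\psi .$$

The unit then has effective weight $u(t)$, and its contribution to $b$ is unchanged. Its squared norm is

$$\xi\,\big(\|w\|^2+\gamma^2+v^2+\psi^2\big)+\frac{(\beta-\psi)^2}\xi+\text{const}.\tag{17}$$

Its load $s$ satisfies $s^2\ge0.9\|u\|^2$, by Proposition 13(3). So at $t=0$,

$$\xi''=\frac2{3\|u\|^2}-\frac{8s^2}{9\|u\|^4}\le-\frac1{9\|u\|^2},\qquad (1/\xi)''\le\frac2{\|u\|^2}.$$

We have $\gamma^2+v^2\ge2r$ and $\|u\|\le3$. For small $\zeta$, Lemma 6 gives $(\beta-\psi)^2\le r/18$. The second derivative of (17) is therefore at most $-r/81$.

For an out-neighbor $l$, we change only the gate entry of $w_{l^+}$. The squared norm of that unit has second derivative

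$$2\omega^2/c_{l^+}^2\le8K\omega^2r_{\max}/\delta^2.$$

For small $\omega$, these terms sum to less than $r_{\min}/81$. Hence $f$ has negative second derivative along the curve. This contradicts local minimality and proves the claim.

By the claim and (10), the equilibrium $z$ of Lemma 7 is within $7\delta$ of a $0/1$ vector in each coordinate. Since $7n\delta<0.1$, that vector is a pure equilibrium.

#### A pure equilibrium yields a local minimizer

Let $z$ be a pure equilibrium. At node $j$, call $j^+$ the *winner* if $z_j=1$, and call $j^-$ the winner otherwise. The other unit is the *loser*.

*The fixed point.* Repeat the proof of Lemma 8, adding to $\Omega$ the constraint $|s_{\rm los}|\le\delta/8$ at each node. The smaller box still contains a teacher, so (F), (10) and (15) hold as before.

Each winner's load lies within $2\delta$ of $1$, and $-q_j$ lies within $0.05$ of $\sum_{l\in I_j}z_l$. Proposition 13(5) gives $A_{\rm los}>100A_{\rm win}/\delta$. We also have $\|u_{\rm los}\|\le3\delta$, $\|u_{\rm win}\|\ge1/2$ and $h_k\in[\Gamma A_k/4,2\Gamma A_k]$. Hence

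$$\nu_{\rm los}\ge\nu_{\rm win}/\delta^2.\tag{18}$$

If a new constraint were tight, (14) would give $|G_{\rm los}|\ge\nu_{\rm los}\delta/8\ge30\nu_{\rm win}$. But $|G_{\rm win}|\le2\nu_{\rm win}$, so this would contradict (15). We therefore obtain an exact fixed point of the form (13).

*Second-order terms of the penalty.* Keep $\lambda$ fixed. For each unit, use the local coordinates

$$u,\qquad \log|v|,\qquad \log|\gamma|,\qquad b_k=v(\beta-\psi).$$

Denote their increments by $\Delta$, $t_1$, $t_2$ and $vt_3$. The squared norm of the unit becomes

$$\nu\|u+\Delta\|^2e^{-2(t_1+t_2)}+v^2e^{2t_1}+\gamma^2e^{2t_2}+\big((\beta-\psi+t_3)e^{-t_1}+\psi e^{t_2}\big)^2 .$$

We bound the quadratic part of each term.

- Completing the square in $t_1+t_2$ shows that the first term contributes at least $\nu\big(\|\Delta\|^2-2(u\cdot\Delta)^2/\|u\|^2\big)$.
- The next two terms contribute $2v^2t_1^2+2\gamma^2t_2^2\ge\frac32r(t_1^2+t_2^2)$.
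- Since $|\beta|+|\psi|\le K\zeta\sqrt r$, the last term contributes at least $\frac12t_3^2-O(K^2\zeta^2)\,r(t_1^2+t_2^2)$.

For small $\zeta$, the quadratic part of $\|\theta\|^2$ is therefore at least the sum of a positive definite form in all the variables $t_1,t_2,t_3$ and the form

$$\mathcal P(\Delta)=\sum_k\nu_k\Big(\|\Delta_k\|^2-2\frac{(u_k\cdot\Delta_k)^2}{\|u_k\|^2}\Big).$$

*Directions that preserve the fit.* Let $\mathcal T$ be the space of increments of $u$ spanned by differences of teachers. It is parametrized by $\xi\in\mathbb R^n$: the loads of node $j$ change by $\pm\xi_j$, and $q_j$ changes by $-\sum_{l\in I_j}\xi_l$.

On $\mathcal T$, a loser satisfies

$$|u\cdot\Delta|\le(\delta/8+\omega Q)\|\Delta\|\le\tfrac12\|u\|\|\Delta\|.$$

It therefore contributes at least $\nu_{\rm los}\xi_j^2/2$ to $\mathcal P$. A winner contributes at least $-\nu_{\rm win}(\xi_j^2+n\omega^2\|\xi\|^2)$. By (18), for small $\omega$,

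$$\mathcal P(\Delta)\ge3\nu_{\min}\|\xi\|^2\ge\nu_{\min}\|\Delta\|^2\qquad\text{on }\mathcal T .$$

The form $\mathcal P$ has operator norm $\nu_{\max}$. For the orthogonal decomposition $\Delta=\Delta_{\mathcal T}+\Delta_\perp$, it follows that

$$\mathcal P(\Delta)\ge\frac{\nu_{\min}}2\|\Delta_{\mathcal T}\|^2-\frac{3\nu_{\max}^2}{\nu_{\min}}\|\Delta_\perp\|^2,\qquad\text{where }\ \frac{\nu_{\max}^2}{\nu_{\min}}\le\Lambda\,\mathrm{poly}(n).\tag{19}$$

*The remaining directions.* Let $\mathcal Q$ be the quadratic part, in $(u,b)$, of the loss on records of types 1–4. It is the same throughout $\Omega$.

Apply $(\ast)$ to a teacher perturbed by a small multiple of a given increment. The pinned errors are at most $\mathrm{poly}(n)$ times the largest unscaled residual. The load and copy records then bound the errors in the equations defining $\mathcal T$ in the same way. By homogeneity,

$$\mathcal Q\ge\Lambda^2\|\Delta_\perp\|^2/\mathrm{poly}(n).$$

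For large $\Lambda$, this dominates the negative term in (19), multiplied by $\tau/2$.

The first-order terms of $f$ vanish at the fixed point. The padding loss is convex in $b=\sum_kb_k$, so it lies above its linearization. The remaining terms are smooth, and we have shown that their quadratic part is positive definite. Hence $\theta$ is a strict local minimizer. $\square$
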